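# Robust Completeness for Point Clouds from a Polynomial Tits Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for point clouds is complete if it separates all non-congruent inputs. This guarantee does not say how much of a cloud must be inspected, or whether the detected difference survives as the number of points grows. The obstacle to such quantitative statements is approximate symmetry: many motions may each preserve a fraction of a cloud.

We prove that abundant approximate symmetry always comes from a solvable group, with polynomial bounds independent of the size of the cloud. The main theorem is a polynomial form of the Tits alternative. The convolution operator of a finitely supported probability measure on $\mathrm{GL}_d(\mathbb C)$ has norm between $\beta$ and $C\beta^c$, where $\beta$ is the largest mass of a coset of a triangularizable subgroup and $c,C>0$ depend only on $d$. We deduce that, in every dimension and for every group of linear or affine symmetries, $O(\log w)$ random points distinguish a cloud from any cloud of the same size that differs from it in a constant fraction of its points. Here $w$ measures repetition under solvable groups only, and the logarithm is necessary. We also obtain product set growth with an exponent linear in the number of factors, for all complex linear groups.

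## 1 Introduction

Molecules, particle systems and scanned shapes are recorded as point clouds, and the quantities predicted from them usually depend neither on the observer's frame nor on the order of the points. A basic test for a model with these invariances is *completeness*, the ability to separate all non-congruent clouds. Dym et al. (2026) showed that message passing with scalar and vector features passes this test in $\mathbb R^3$. The hard part of their proof concerns highly symmetric clouds, which they treat using the classification of Leech (1957).

Completeness allows the separation to be arbitrarily faint, and Dym et al. observe output differences below $10^{-11}$. We study a stronger requirement. Suppose that no motion matches more than a $1-\varepsilon$ fraction of the $n$ points of $X$ with points of $Y$. How many randomly chosen points are needed to notice this? In terms of models, consider the averages

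$$E_f(X)=\frac1{n^k}\sum_{x_1,\dots,x_k\in X}f(x_1,\dots,x_k),\tag{1}$$

where $f$ is invariant and takes values in $[0,1]$. These are normalized $k$-body features, as in the atomic cluster expansion (Drautz, 2019). We ask for which $k$ the difference $|E_f(X)-E_f(Y)|$ can be made close to $1$.

A fixed motion matches $k$ random points with probability at most $(1-\varepsilon)^k$. A union bound over motions therefore gives $k=O_d(\varepsilon^{-1}\log n)$. To remove the dependence on $n$, one must understand how many motions can each match a large part of a cloud. There are two potential sources of such motions.

1. **Solvable symmetry.** A dense subset of a regular polygon is partly preserved by many rotations, and a piece of a lattice by many translations. This is a real obstruction.

2. **Non-solvable symmetry.** A cloud can be cut out of an orbit of a free or arithmetic group of rotations. Uniform non-amenability prevents a set of generators from each preserving almost all of the cloud. It does not prevent arbitrarily many unrelated motions from each preserving one percent of it.

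**Main contribution.** We show that the second source contributes only a bounded, polynomial amount. Theorem 3.1 determines the norm of every finitely supported random walk on a complex linear group, up to a fixed power, from its concentration on solvable cosets. It also covers homogeneous spaces of semisimple groups. Theorem 4.2 then shows that the best overlap of two clouds is determined by their small random fragments, with an error that does not involve $n$.

**Significance.** For point clouds, the results identify the only obstruction to robust separation at bounded body order, and they determine its cost up to a constant factor. They apply to rotations, rigid motions, and affine and Lorentz transformations alike. For linear groups, the earlier uniform theorems bound the norm by a constant less than $1$. To our knowledge, Theorem 3.1 is the first uniform bound that tends to zero with the concentration, and its polynomial form is best possible.

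### 1.1 Related work

**Body order and reconstruction.** Low-order correlations are incomplete (Pozdnyakov et al., 2020; see also Domina and Ceriotti, 2026). Hordan et al. (2026) prove completeness of a one-layer MACE model with correlation order $n-1$. Pebody, Radcliffe and Scott (2003) show that a finite planar set is determined by its subsets of at most 18 points. These results concern exact equality of features, whereas we require a margin.

**Uniform spectral gaps.** By Tits (1972) and Kesten (1959), a symmetric random walk on a finitely generated linear group has norm less than $1$ unless the group it generates is virtually solvable. Breuillard (2008) made the gap uniform using his height gap theorem (Breuillard, 2011). Becker and Breuillard (2025, 2026) extended uniform gaps to quasi-regular representations and applied them to expanders. The height gap theorem is the main external input of our proof, and the method of working at all places of a number field comes from these works.

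**Growth and rich transformations.** The product theorems of Breuillard, Green and Tao (2011) and Pyber and Szabó (2016) give $|A^3|\ge|A|^{1+\varepsilon}$ for suitably non-concentrated sets. Iterating this inequality gives an exponent for $|A^m|$ that is only a small power of $m$. Exponents linear in $m$ are known for free and hyperbolic groups (Safin, 2011; Delzant and Steenbock, 2020). Transformations preserving a fraction of a finite set were studied by Elekes and Király (2001) and Murphy (2019). Those methods need the number of transformations to be large in terms of the size of the set, and ours does not.

## 2 Background

**Basic notation.** All measures are nonnegative and finitely supported. We write $\check\mu(g)=\mu(g^{-1})$ and call $\mu$ *symmetric* if $\check\mu=\mu$. A linear group is *triangularizable* if it is conjugate over $\mathbb C$ to a group of upper triangular matrices. We write $\mathbb P^{r-1}$ for the set of lines in $\mathbb C^r$.

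**Averaging operators.** If a group $\Gamma$ acts on a set $\Omega$ and $\mu$ is a measure on $\Gamma$, then $\|\mu\|_\Omega$ denotes the norm on $\ell^2(\Omega)$ of

$$(T_\mu f)(x)=\sum_g\mu(g)f(g^{-1}x).$$

For the action of $\Gamma$ on itself we write $\|\mu\|$. This value does not depend on which group containing the support is used. The norm $\|\mu\|_\Omega$ is subadditive in $\mu$ and at most the total mass. We use three further standard facts.

- **(N1)** $\|(\check\mu*\mu)^{*m}\|_\Omega=\|\mu\|_\Omega^{2m}$.
- **(N2)** If there is an equivariant map $\Omega\to\Omega'$, then $\|\mu\|_\Omega\le\|\mu\|_{\Omega'}$. To see this, replace $f$ by its $\ell^2$ norms on the fibers.
- **(N3)** If all stabilizers are finite, then $\|\mu\|_\Omega\le\|\mu\|$, because $\ell^2$ of each orbit embeds in $\ell^2(\Gamma)$.

**Attributed point clouds.** Fix any subgroup $G\le\mathrm{GL}_d(\mathbb R)$ and any set $\mathcal Q$ of charges. A *cloud* is a finite subset of $\mathbb R^d\times\mathcal Q$, and $G$ acts on the positions. Affine groups, including the rigid motions, are covered by the embedding $x\mapsto(x,1)$. For clouds $X,Y$ of $n$ points each, define

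$$\operatorname{ov}(X,Y)=\max_{g\in G}\frac{|gX\cap Y|}{n},\qquad
\operatorname{fit}_k(X,Y)=\Pr\big[\exists g\in G:\ gx_1,\dots,gx_k\in Y\big],$$

where $x_1,\dots,x_k$ are independent uniform points of $X$.

**Frames and width.** A *frame* is a nonempty tuple of points with linearly independent positions. For a subspace $W$, let $G_W=\{g|_W: g\in G,\ gW=W\}$. The *width* $w(Y)$ is the largest value of

$$|\{h\in H: hb\text{ is a frame of }Y\}|,$$

where $b$ is a frame of $Y$, $W$ is its span, and $H\le G_W$ is triangularizable. If $Y$ has no frame, we set $w(Y)=1$.

A triangularizable orthogonal group is abelian. Hence, for $G\le\mathrm O(d)$, we have $w(Y)\le a^d$, where $a$ is the largest number of points of $Y$ in one orbit of an abelian subgroup of $\mathrm O(d)$. In $\mathbb R^3$ such an orbit has at most eight points or lies on two circles.

## 3 Spectral gap theorem

For a probability measure $\mu$ on $\mathrm{GL}_d(\mathbb C)$, let $\beta(\mu)$ be the largest mass of a coset of a triangularizable subgroup. If $\mu$ is supported in a connected algebraic group $\mathbf G$, let $\beta_{\mathbf G}(\mu)$ be the largest mass of a coset of a proper algebraic subgroup.

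**Theorem 3.1 (Polynomial Tits alternative).**

*(a) For every $d$ there are $c,C>0$ such that every probability measure $\mu$ on $\mathrm{GL}_d(\mathbb C)$ satisfies*
$$\beta(\mu)\le\|\mu\|\le C\,\beta(\mu)^c.$$

*(b) For every connected semisimple complex algebraic group $\mathbf G$ there are $c,C>0$ such that every probability measure $\mu$ on $\mathbf G$ and every proper algebraic subgroup $\mathbf L<\mathbf G$ satisfy*
$$\|\mu\|_{\mathbf G/\mathbf L}\le C\,\beta_{\mathbf G}(\mu)^c.$$

*Proof idea.* The complete proof is in Appendices A and B. It has three parts.

*1. Reduction to generic matrices.* We restrict $\mu$ to an irreducible variety on which it is well spread, and take a bounded convolution power. This leaves a measure on $\mathrm{SL}_r$ whose samples are in general position. By specialization, their entries lie in a number field.

*2. A large norm forces short products.* A large norm yields a reversible Markov chain on a finite set of lines, driven by $\mu$. We divide the matrices into clusters, each with its own arithmetic scale and its own height function on lines. If the product of the steps between two times is long compared with the scales at those times, then the height increases with high probability. Time reversal forbids this, so such products are short.

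*3. Short products are rare.* A dense set of words contains a product of small sets. Nonpositive curvature and the height gap make some word in that product long. Hence words with short products have polynomially small measure, and the norm is polynomially small. ∎

**Corollary 3.2 (Product set growth).** *Let $A\subset\mathrm{GL}_d(\mathbb C)$ be finite and nonempty, with at most $|A|/M$ elements in any coset of a triangularizable subgroup. With $c,C$ as in Theorem 3.1(a), every finite $B\subset\mathrm{GL}_d(\mathbb C)$ and every $m\ge1$ satisfy*
$$|AB|\ge (M^c/C)^2\,|B|,\qquad |A^m|\ge(M^c/C)^{2m}.$$

*Proof.* For $\mu$ uniform on $A$ we have $|B|=\langle T_\mu1_B,1_{AB}\rangle\le\|\mu\|\sqrt{|B||AB|}$, and $\|\mu\|\le CM^{-c}$. The second bound follows by iteration. ∎

## 4 Robust completeness

All constants in this section depend only on $d$. In particular, they do not depend on $G$ or $n$. The proofs are in Appendix C.

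### 4.1 Counting partial matches

A *partial motion* $\varphi$ is the restriction of an element of $G$ to a nonzero subspace $W$. Given clouds $X,Y$ of $n$ points, let $M_\varphi$ be the set of points of $X$ that lie in $W$ and are mapped into $Y$. Its *strength* is

$$\sigma(\varphi)=\frac1n\min_U\big|\{x\in M_\varphi:\ x\text{ does not lie in }U\}\big|,$$

where $U$ ranges over the hyperplanes of $W$. Removing a hyperplane discounts matches that fail to determine $\varphi$.

**Theorem 4.1 (Few strong matches).** *For $0<s\le1$, at most $C\,w(Y)\,s^{-C}$ partial motions have strength at least $s$.*

### 4.2 Separation by random fragments

**Theorem 4.2 (Robust completeness).** *There is $C=C(d)$ such that, for all clouds $X,Y$ of equal size and all $k>C$,*
$$\operatorname{ov}(X,Y)^k\ \le\ \operatorname{fit}_k(X,Y)\ \le\ w(Y)\,k^C\operatorname{ov}(X,Y)^{k-C}.$$

Each fragment is allowed its own motion. The theorem says that this is worth little more than using one motion for all fragments.

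**Corollary 4.3 (Constant margin).** *There is $C'=C'(d)$ with the following property. Let $Y$ be a cloud, let $\varepsilon,\delta\in(0,\frac12)$, and let*
$$k\ge\frac{C'}{\varepsilon}\log\frac{w(Y)}{\varepsilon\delta}.$$
*Then there is a single $k$-body feature (1) such that $E_f(Y)=1$ and $E_f(X)\le\delta$ for every cloud $X$ of the same size with $\operatorname{ov}(X,Y)\le1-\varepsilon$.*

The function $f$ records whether a tuple can be moved into $Y$. For $G=\mathrm{SO}(3)$ and real vector charges, the universality result of Dym et al. (2026) approximates $f$ on the fragments of any finite collection of clouds. Their network then separates these clouds from $Y$ while reading only $k$ random points.

### 4.3 The logarithm is necessary

**Proposition 4.4 (Lower bound).** *Let $d\ge2$ and $G\in\{\mathrm{SO}(d),\mathrm O(d)\}$. For primes $\ell\equiv1\pmod4$ there are clouds $X,Y$ of equal size, with $w(Y)\le2\ell$ and $\operatorname{ov}(X,Y)\le\frac12+o(1)$, such that $|E_f(X)-E_f(Y)|=o(1)$ uniformly over all features (1) with $k\le\frac13\log_2\ell$.*

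## 5 Conclusion and future directions

Up to a fixed power, a random walk on a complex linear group has large norm only when it concentrates on a solvable coset. As a result, the body order needed for robust separation is governed by solvable repetition and not by the number of points.

The exponents given by our proof are far from practical, and the best exponent for $\mathrm{SO}(3)$ remains to be found. Our notion of robustness allows a fraction of the points to be changed arbitrarily, but it requires the others to match exactly. We do not treat positional noise or bound the Lipschitz constant of $f$. We also leave open the analogue of Theorem 3.1 in positive characteristic.

**AI-usage statement.** This manuscript, including its proofs, was produced by an AI system.

## A Proof of the spectral gap theorem

We derive Theorem 3.1 from Proposition A.2, which is proved in Appendix B.

By theorems of Mal'cev and Platonov, a virtually solvable subgroup of $\mathrm{GL}_r(\mathbb C)$ has a triangularizable subgroup of index bounded in terms of $r$ (Wehrfritz, 1973, Theorem 3.6 and Chapter 10). Let $J$ be the factorial of this bound. If $a,b$ generate a virtually solvable group, then $a^Jb^Ja^{-J}b^{-J}$ is unipotent and has trace $r$.

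**Definition A.1 (Generic tuples).** Let $r\ge2$ and $q=2r^3$. A tuple $(g_1,\dots,g_q)$ in $\mathrm{SL}_r$ is *generic* if

1. any $r^2$ of its entries form a basis of the space of $r\times r$ matrices, and
2. $\operatorname{tr}(a^Jb^Ja^{-J}b^{-J})\ne r$, where $a=g_1^{-1}g_2$ and $b=g_1^{-1}g_3$.

**Proposition A.2 (Generic measures have small norm).** *For every $r\ge2$ there are $c,C>0$ with the following property. If $\mu$ is a symmetric probability measure on $\mathrm{SL}_r(\mathbb C)$ and the non-generic tuples have $\mu^q$-measure at most $\gamma$, then $\|\mu\|_{\mathbb P^{r-1}}\le C\gamma^c$.*

Let $\mathbf H\le\mathrm{SL}_d(\mathbb C)$ be a connected algebraic group. Call a representation $\rho:\mathbf H\to\mathrm{SL}_r(\mathbb C)$ *admissible* if it is irreducible, $2\le r\le2^{d^2}$, and its entries are polynomials of degree at most $d^3$.

For example, the adjoint action on a simple non-abelian quotient of $\operatorname{Lie}\mathbf H$ is admissible. If $\mathbf H$ is semisimple, so is every nontrivial irreducible summand of an exterior power of $\operatorname{Lie}\mathbf H$.

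The next lemma uses a descent through subvarieties of the kind familiar from product theorems.

**Lemma A.3 (Descent).** *For every connected algebraic group $\mathbf G\le\mathrm{SL}_d(\mathbb C)$ there is $B\ge1$ with the following property. Let $\Omega$ be a $\mathbf G$-set and let $\mu$ be a probability measure on $\mathbf G$ with $t=\|\mu\|_\Omega>0$. Then there are a connected algebraic subgroup $\mathbf H\le\mathbf G$, an element $g\in\operatorname{supp}\mu$, and a probability measure $\nu$ on $\mathbf H$ such that $\mu(g\mathbf H)\ge(t/B)^B$ and*
$$\|\rho_*\nu\|_{\mathbb P^{r-1}}<\|\nu\|_\Omega\quad\text{for every admissible representation $\rho$ of }\mathbf H.\tag{2}$$

*Proof.* Fix a degree bound $e=e(d)$ and a number $\alpha\in(0,1)$, both specified below. A *section* of an irreducible variety $V$ is the zero set in $V$ of a polynomial of degree at most $e$ that does not vanish on all of $V$.

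*1. Finding a variety.* We maintain an irreducible closed variety $V\subseteq\mathbf G$ and a normalized restriction $\mu'$ of $\mu$ supported on $V$. Initially these are $\mathbf G$ and $\mu$. Write $\tau=\|\mu'\|_\Omega$.

From the support of $\mu'$, repeatedly remove a subset that has $\mu'$-mass more than $\alpha$ and lies in a section. Let $E_1,E_2,\dots$ be the removed sets and $E_0$ the remainder.

If $\|\mu'|_{E_0}\|_\Omega\ge\tau/2$, then $\mu'(E_0)\ge\tau/2$. We condition on $E_0$ and stop. The resulting measure has norm at least $\tau/2$ and gives every section mass at most $2\alpha/\tau$.

Otherwise, by subadditivity, some $\mu'(\cdot\mid E_i)$ with $i\ge1$ has norm at least $\tau/2$. By Bézout's inequality, the irreducible components of the section containing $E_i$ have degrees summing to at most $e\deg V$. Partition $E_i$ among these components. The restriction of $\mu'(\cdot\mid E_i)$ to some part has norm, and hence mass, at least $\tau/(2e\deg V)$. We condition on that part and replace $V$ by its component.

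The dimension drops at each repetition, and a point has only empty sections. So the process stops after boundedly many steps, with bounded degrees throughout. For some $B_1=B_1(\mathbf G)$, the final $V$ and $\mu'$ satisfy

$$\mu(V)\ge(\alpha t/B_1)^{B_1},\qquad\|\mu'\|_\Omega\ge t/B_1,\qquad\mu'(Z)\le B_1\alpha/t\ \text{ for every section $Z$ of }V.$$

*2. Finding a group.* The Zariski closures of $(V^{-1}V)^m$ form an increasing chain of irreducible varieties, which is constant from its first repetition on. For $m=d^2$ the closure is therefore a connected algebraic group $\mathbf H$. We have $V\subseteq g\mathbf H$ for any $g\in\operatorname{supp}\mu'$. The measure $\nu=(\check\mu'*\mu')^{*m}$ is symmetric and supported on $\mathbf H$, and (N1) gives $\|\nu\|_\Omega\ge(t/B_1)^{2m}$.

*3. Samples from $\nu$ are generic.* Let $\rho$ be admissible. The image of a tuple in $\mathbf H^q$ is generic exactly when a polynomial $Q$ of bounded degree is nonzero. This polynomial is the product of the determinants and the trace difference in Definition A.1.

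No factor vanishes identically. For the determinants this is Burnside's theorem that $\rho(\mathbf H)$ spans the matrix algebra. For the trace, $\rho(\mathbf H)$ is not solvable by the Lie–Kolchin theorem, so it contains a copy of $\mathrm{SU}(2)$ or $\mathrm{SO}(3)$. Choose $a,b$ in that copy whose $J$-th powers do not commute. The commutator of these powers is conjugate to a unitary matrix other than the identity, so its trace is not $r$. Since $\mathbf H^q$ is irreducible, $Q\not\equiv0$.

Substitute a word $v_1^{-1}v_2\cdots v_{2m-1}^{-1}v_{2m}$ for each argument of $Q$. By density, the result is a polynomial that is not identically zero on $V^{2mq}$. Its degree is bounded in terms of $d$ alone, and we take this bound as $e$.

Now sample the variables from $\mu'$ one at a time. As long as the polynomial is not identically zero in the remaining variables, the values of the next variable that make it so lie in a section. The probability of a non-generic tuple is thus at most $2mqB_1\alpha/t$.

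Proposition A.2 gives $\|\rho_*\nu\|_{\mathbb P^{r-1}}\le B_2(\alpha/t)^{1/B_2}$ with $B_2=B_2(\mathbf G)$. Taking $\alpha=(t/B_3)^{B_3}$, with $B_3=B_3(\mathbf G)$ large enough, proves (2) and the bound on $\mu(g\mathbf H)$. ∎

*Proof of Theorem 3.1(a).* Triangularizable groups are amenable, so the restriction of $\mu$ to a coset of one has norm equal to its mass. This gives the lower bound.

For the upper bound, embed $\mathrm{GL}_d$ in $\mathbf G=\mathrm{SL}_{d+1}$ by $g\mapsto g\oplus(\det g)^{-1}$, and apply Lemma A.3 with $\Omega=\mathbf G$. If $\mathbf H$ were not solvable, it would have an admissible representation $\rho$. Applying (N2) to an orbit map $\mathbf H\to\mathbb P^{r-1}$ would give $\|\nu\|\le\|\rho_*\nu\|_{\mathbb P^{r-1}}$, contrary to (2).

So $\mathbf H$ is solvable, and hence triangularizable by the Lie–Kolchin theorem. Then $\mathbf H\cap\mathrm{GL}_d$ is triangularizable on $\mathbb C^d$, and $\beta(\mu)\ge(\|\mu\|/B)^B$. ∎

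*Proof of Theorem 3.1(b).* Embed $\mathbf G$ in some $\mathrm{SL}_d$ and apply Lemma A.3 with $\Omega=\mathbf G/\mathbf L$. It suffices to show that $\mathbf H\ne\mathbf G$. We do so by finding an admissible representation of $\mathbf G$ that violates (2). Let $\mathfrak l\subsetneq\mathfrak g$ be the Lie algebras of $\mathbf L$ and $\mathbf G$.

Suppose that $\mathfrak l$ is not an ideal, and let $j=\dim\mathfrak l$. The line $\Lambda^j\mathfrak l\subset\Lambda^j\mathfrak g$ is invariant under $\mathbf L$ but not under $\mathbf G$. Its projection to some nontrivial irreducible summand is therefore an $\mathbf L$-invariant line. This gives an equivariant map $\Omega\to\mathbb P^{r-1}$, and (N2) contradicts (2).

Suppose that $\mathfrak l$ is an ideal, and let $\rho$ be the adjoint action on a simple quotient of $\mathfrak g/\mathfrak l$. Then $\rho(\mathbf L)$ is finite. By (N2) and (N3),

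$$\|\nu\|_\Omega\le\|\rho_*\nu\|_{\rho(\mathbf G)/\rho(\mathbf L)}\le\|\rho_*\nu\|\le\|\rho_*\nu\|_{\mathbb P^{r-1}},$$

which again contradicts (2). ∎

## B Proof of the proposition on generic measures

All constants in this appendix depend only on $r$.

### B.1 Norms over a number field

Let $K$ be a number field. For each place $v$, let $|\cdot|_v$ extend the usual or $p$-adic absolute value of $\mathbb Q$, and put $\omega_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The archimedean weights sum to $1$. The product formula says that $\sum_v\omega_v\log|a|_v=0$ for $a\in K^\times$.

A basis $(b_i)$ of $K_v^r$ is *orthogonal* for a norm $x$ if $x(\sum a_ib_i)$ is the $\ell^2$ norm (for archimedean $v$) or the maximum (otherwise) of the numbers $|a_i|_v\,x(b_i)$. Let $\mathcal N_v$ be the set of norms that have an orthogonal basis with $\prod_ix(b_i)=|\det(b_1,\dots,b_r)|_v$. This is the symmetric space or the building of $\mathrm{SL}_r(K_v)$, which acts by $(gx)(\xi)=x(g^{-1}\xi)$.

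We use the following standard facts (Goldman and Iwahori, 1963; Bruhat and Tits, 1984; Bridson and Haefliger, 1999, Chapter II.10).

- The determinant identity holds for every orthogonal basis of $x\in\mathcal N_v$.
- Any $x,y\in\mathcal N_v$ have a common orthogonal basis. The numbers $\lambda_i=\log(y(b_i)/x(b_i))$ then sum to zero.
- The invariant metric $\delta_v(x,y)=(\sum_i\lambda_i^2)^{1/2}$ makes $\mathcal N_v$ a proper CAT(0) space.

Define
$$D_v(y,x)=\log\max_{\xi\ne0}\frac{y(\xi)}{x(\xi)}=\max_i\lambda_i.$$
This function is nonnegative and invariant, and it satisfies the triangle inequality and
$$D_v(x,y)\le(r-1)D_v(y,x),\qquad D_v\le\delta_v\le rD_v.$$
Note that $D_v(y,gx)$ is the logarithm of the operator norm of $g$ from $x$ to $y$.

Let $\mathcal N$ be the set of families $x=(x_v)$ in which all but finitely many $x_v$ are the standard maximum norm. We omit the subscript on $x_v$ when the place is clear. For $x,y\in\mathcal N$ and $0\ne\xi\in K^r$, put
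$$D(y,x)=\sum_v\omega_vD_v(y,x),\qquad h_y(\xi)=\sum_v\omega_v\log y_v(\xi).$$
By the product formula, the *height* $h_y(\xi)$ depends only on the line through $\xi$. Moreover, $h_{gy}(g\xi)=h_y(\xi)$ and $h_y-h_x\le D(y,x)$.

The *radius* of a finite nonempty set or tuple $S$ in $\mathrm{SL}_r(K)$ is
$$\operatorname{rad}(S)=\inf_{m,m'\in\mathcal N}\ \max_{g\in S}D(m',gm).$$

### B.2 Three estimates

For finite $F\subset\mathrm{SL}_r(K)$, let $h(F)=\sum_v\omega_v\log\max_{g\in F}\|g\|_v$, using the standard operator norms. The height gap theorem (Breuillard, 2011) states that $\lim_jh(F^j)/j>\varepsilon(r)>0$ whenever $F$ generates a group that is not virtually solvable. The constant does not depend on $K$.

**Lemma B.1 (Radius gap).** *Every generic tuple has radius at least $\varepsilon_0=\varepsilon(r)/(2r)$.*

*Proof.* Suppose that $D(m',g_im)\le R$ for all $i$. The matrices $a,b$ of Definition A.1 then satisfy $D(m,am)\le rR$ and $D(m,bm)\le rR$. Operator norms with respect to $m$ are submultiplicative. They differ from the standard ones by bounded factors at finitely many places. Hence $\lim_jh(\{a,b\}^j)/j\le2rR$. The group $\langle a,b\rangle$ is not virtually solvable, so the height gap theorem applies. ∎

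The next lemma is a Liouville-type inequality. It is essential that its error term does not depend on $x$, $y$ or $\xi$.

**Lemma B.2 (Generic tuples raise heights).** *There is $C_0$ with the following property. Let $(g_1,\dots,g_q)$ be generic, with $D(m',g_im)\le R$ for all $i$. Then, for all $x,y\in\mathcal N$ and $0\ne\xi\in K^r$,*
$$\frac1q\sum_ih_y(g_i\xi)\ge h_m(\xi)+\tfrac12D(y,m')-C_0(R+1),\tag{3}$$
$$\frac1q\sum_iD(y,g_ix)\ge D(m,x)+\tfrac12D(y,m')-C_0(R+1).\tag{4}$$

*Proof.* Fix $v$, and write $\|T\|$ for the operator norm from $m_v$ to $m'_v$. Let $\kappa_v=(r^2)!$ for archimedean $v$ and $\kappa_v=1$ otherwise. Viewing matrices as vectors of length $r^2$, we have
$$|\det(T_1,\dots,T_{r^2})|_v\le\kappa_v\prod_j\|T_j\|.\tag{5}$$
Indeed, express the matrices in orthogonal bases $(b_k)$ for $m$ and $(b'_l)$ for $m'$, both of determinant one. This does not change the determinant in (5). The $(l,k)$ entry of $T_j$ has absolute value at most $\|T_j\|\,m(b_k)/m'(b'_l)$. The product of the ratios $m(b_k)/m'(b'_l)$ over all $(l,k)$ is one, so expanding the determinant proves (5).

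For a set $I$ of $r^2$ indices, let $\Delta_I=\det(g_i:i\in I)\in K^\times$, and put
$$\epsilon_{v,I}=2\log\kappa_v+\sum_{i\in I}D_v(m',g_im)-\log|\Delta_I|_v,\qquad\epsilon_v=\sum_I\epsilon_{v,I}.$$
Each $\epsilon_{v,I}$ is nonnegative by (5). The product formula gives $\sum_v\omega_v\epsilon_v=O(R+1)$.

Now let $0\ne\xi\in K_v^r$. Choose a vector $\zeta$ maximizing $y(\zeta)/m'(\zeta)$. Choose a nonzero linear functional $\phi$ for which $|\phi(\cdot)|_v/m(\cdot)$ is maximal at $\xi$. One can take the inner product with $\xi$ at an archimedean place, and a suitable orthogonal coordinate otherwise. The rank-one map $T=\phi(\cdot)\zeta$ satisfies
$$y(T\xi)=\|T\|\,m(\xi)\exp D_v(y,m').$$

Write $T=\sum_{i\in I}c_ig_i$. Cramer's rule, (5) and $\|g_i\|\ge1$ give
$$|c_i|_v\le\kappa_v\|T\|\,|\Delta_I|_v^{-1}\prod_{j\in I}\|g_j\|.$$
Also $y(T\xi)\le\kappa_v\max_{i\in I}|c_i|_v\,y(g_i\xi)$. So every $I$ contains an index $i$ with
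$$\log y(g_i\xi)\ge\log m(\xi)+D_v(y,m')-\epsilon_v.$$

This inequality therefore fails for fewer than $r^2$ indices, that is, for a fraction $\theta\le1/(2r)$ of them. For those indices we use the general bound
$$\log y(g_i\xi)\ge\log m(\xi)-(r-1)D_v(y,m')-(r-1)D_v(m',g_im).$$
In the average, $D_v(y,m')$ has coefficient $1-r\theta\ge\frac12$. Thus
$$\frac1q\sum_i\log y(g_i\xi)\ge\log m(\xi)+\tfrac12D_v(y,m')-\epsilon_v-\frac rq\sum_iD_v(m',g_im).$$

Summing over $v$ with weights $\omega_v$ gives (3). For (4), first choose at each place a vector $\xi$ maximizing $m(\xi)/x(\xi)$, and use $D_v(y,g_ix)\ge\log y(g_i\xi)-\log x(\xi)$. ∎

Breuillard (2011, Proposition 2.9) used nonpositive curvature to show that displacement grows like $\sqrt N$ under powers of one set. We need a version for products of different sets, with a single word that is long on average over all places.

**Lemma B.3 (Products spread).** *Let $S_1,\dots,S_N$ be $p$-tuples in $\mathrm{SL}_r(K)$, each of radius at least $R$. For all $x,y\in\mathcal N$ there are $g_l\in S_l$ with*
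$$D(y,g_N\cdots g_1x)\ge\frac{\sqrt N\,R}{1800\,rp}.$$

*Proof.* Choose the $g_l\in S_l$ independently and uniformly. Fix $v$, and put $Z_l=g_l\cdots g_1x_v$ and
$$e_{l,v}=\inf_{z,z'\in\mathcal N_v}\mathbb E\,\delta_v(z',g_lz),\qquad\bar e_v=\frac1N\sum_le_{l,v}.$$
We claim that
$$\mathbb E\,\delta_v(y,Z_N)\ge\sqrt N\,\bar e_v/1800.\tag{6}$$
The infima can be approached independently at the different places, and at almost all places the standard norm gives zero. Hence $\sum_v\omega_ve_{l,v}\ge\operatorname{rad}(S_l)/p$. Summing (6) and using $\delta_v\le rD_v$ then proves the lemma.

To prove (6), take any $s>\mathbb E\,\delta_v(y,Z_N)$. Let $\psi(u)=\sqrt{s^2+u^2}$ and $F_l(z)=\mathbb E\,\psi(\delta_v(z,Z_l))$. The function $F_l$ is convex and attains its minimum $M_l$ at some point $z_l$. Since $F_l(z)=\mathbb E\,F_{l-1}(g_l^{-1}z)$, we have
$$s=M_0\le M_1\le\dots\le M_N\le2s.$$
We next show that
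$$F_l(z)\ge M_l+\vartheta(\delta_v(z,z_l)),\qquad\text{where }\vartheta(u)=\frac{u^2}{900(s+u)}.\tag{7}$$

First let $u=\delta_v(z,z_l)\le s$. Let $a,b,c$ be the values of $\psi(\delta_v(\cdot,Z_l))$ at $z_l$, at $z$, and at their midpoint. Then $|a-b|\le u$, and the CAT(0) inequality gives
$$c^2\le\Big(\frac{a+b}2\Big)^2-\frac{u^2-(a-b)^2}4.$$
In particular $c\le(a+b)/2$.

By Markov's inequality, $a\le4s$ with probability at least $\frac12$. In that case $b\le5s$. Since $(\psi')^2=1-s^2/\psi^2$, we get $(a-b)^2\le\frac{24}{25}u^2$, and so $(a+b)/2-c\ge u^2/(900s)$. Taking expectations and using $\mathbb E\,c\ge M_l$ gives $F_l(z)\ge M_l+u^2/(900s)$. For $u>s$, convexity then gives $F_l(z)\ge M_l+u/900$. This proves (7).

The function $\vartheta$ is convex and increasing. Therefore
$$M_l=\mathbb E\,F_{l-1}(g_l^{-1}z_l)\ge M_{l-1}+\vartheta(e_{l,v}),$$
and summing gives $N\vartheta(\bar e_v)\le s$. Thus $N\bar e_v^2\le1800\,s\max(s,\bar e_v)$. In either case $s\ge\sqrt N\,\bar e_v/1800$, which proves (6). ∎

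### B.3 Proof of Proposition A.2

We may assume that $0<\gamma<1$. Set $\eta=\gamma^{1/(2q)}$ and $p=q+1$. We call the elements of $\operatorname{supp}\mu$ *letters*. A set of letters containing no generic tuple has measure at most $\gamma^{1/q}$. The integer $N=N(r)$ is chosen in step 5.

*1. A reversible chain.* The operator $T_\mu$ on $\ell^2(\mathbb P^{r-1})$ is self-adjoint and has nonnegative entries. Its norm is the supremum of the top eigenvalues of its compressions to finite sets. It suffices to bound one such eigenvalue $t>0$.

Let $f\ge0$ be a corresponding unit eigenvector, extended by zero, and let $A$ be its support. Draw $\xi_0\in A$ with law $f^2$. Given $\xi_{l-1}$, choose the letter $g_l=g$ with probability $\mu(g)f(g\xi_{l-1})/(tf(\xi_{l-1}))$, and set $\xi_l=g_l\xi_{l-1}$. A path of length $4N$ inside $A$ has probability
$$t^{-4N}f(\xi_0)f(\xi_{4N})\prod_l\mu(g_l).$$
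The chain is stationary. Its law is unchanged if we reverse the path and invert the letters.

Suppose that, for each fixed $\xi_0$, the words giving a path in an event $\mathcal E$ have $\mu^{4N}$-measure at most $\alpha$. Since $\sum_\xi f(g\xi)^2=1$ for every $g$, the Cauchy–Schwarz inequality gives
$$\Pr(\mathcal E)\le t^{-4N}\sqrt\alpha.\tag{8}$$
The same bound holds with $\xi_{4N}$ fixed in place of $\xi_0$.

We now pass to a number field. Represent each line of $A$ by a vector with one coordinate equal to $1$. Consider the $\mathbb Q$-algebra generated by the entries of these vectors, the entries of the letters, and the inverses of the finitely many nonzero numbers that certify the generic tuples of letters. Its quotient by a maximal ideal is a number field $K$.

In this quotient the vectors stay nonzero and generic tuples stay generic. Every relation $g\xi=\xi'$ between a letter and two lines of $A$ persists, because it is expressed by the vanishing of $2\times2$ minors. From now on, heights and radii are computed from the images over $K$. The probability space is unchanged.

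*2. Clusters.* Start with the set of all letters. While the remaining letters have mass at least $\eta$, choose among them a subset $P_i$ of mass at least $\eta$ with the smallest possible radius, and remove $P_i\cup P_i^{-1}$. Put $R_i=\operatorname{rad}(P_i)+1$, and choose $m_i,m'_i$ with $D(m'_i,gm_i)\le R_i$ for all $g\in P_i$.

For a removed letter $g$, define
$$\big(m(g),m'(g),R(g)\big)=\begin{cases}(m_i,m'_i,R_i)&\text{if }g\in P_i,\\(m'_i,m_i,R_i)&\text{if }g\in P_i^{-1}\setminus P_i.\end{cases}$$
This divides the removed letters into at most $2/\eta$ *clusters*, on each of which the triple is constant. They satisfy $R(g^{-1})=R(g)\ge1$ and
$$D(m'(g),g\,m(g))\le rR(g),\qquad D(m(g),g^{-1}m'(g))\le rR(g).\tag{9}$$
The *leftover* letters form a symmetric set of mass less than $\eta$. For them we set $R(g)=0$.

We claim that there is $c_1>0$ such that, for every $R\ge1$,
$$\mu^p\{S:\ R(g)\ge R\text{ for all }g\in S,\ \operatorname{rad}(S)<c_1R\}\le\gamma+\eta.\tag{10}$$
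Fix a generic tuple $S_0$ as the first $q$ entries, and let $E$ be the set of last entries that complete it to a tuple in (10). It suffices to show that $\mu(E)<\eta$, so assume that $E$ is nonempty. Lemma B.1 gives $1\le c_1R/\varepsilon_0$.

Choose $m,m'$ with $D(m',g'm)<c_1R$ for all $g'\in S_0$. For $g\in E$, choose $x,y$ with $D(y,g'x)<c_1R$ for all $g'\in S_0\cup\{g\}$. By (4), both $D(m,x)$ and $D(y,m')$ are $O(c_1R)$. Hence
$$D(m',gm)\le D(m',y)+D(y,gx)+D(x,m)=O(c_1R).$$
So $\operatorname{rad}(E)+1=O(c_1R)$, which is less than $R$ if $c_1$ is small enough.

Let $i$ be the first round with $R_i\ge R$. All of $E$ was still available in that round, and $\operatorname{rad}(E)<\operatorname{rad}(P_i)$. The choice of $P_i$ forces $\mu(E)<\eta$. This proves (10).

*3. Time reversal forces short products.* Let $i\le N$ and $j>3N$, and suppose that $g_i,g_j$ are not leftover. Put
$$u=g_{j-1}\cdots g_{i+1},\qquad L_{ij}=D(m(g_j),u\,m'(g_i)).$$
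For $l\in\{i,j\}$, define the heights before and after step $l$ by
$$\Psi_l=h_{m(g_l)}(\xi_{l-1}),\qquad\Psi'_l=h_{m'(g_l)}(\xi_l).$$
By (9), $|\Psi_l-\Psi'_l|\le rR(g_l)$. With $C_1=2rC_0$, consider the inequalities
$$\Psi_j\ge\Psi_i+\tfrac12L_{ij}-C_1R(g_i),\qquad\Psi'_i\ge\Psi'_j-C_1R(g_j).\tag{11}$$

For the first, fix $\xi_0$ and all letters except $g_i$. This fixes $\xi_{i-1}$ and $y=u^{-1}m(g_j)$. We have $\Psi_j=h_y(g_i\xi_{i-1})$ and $L_{ij}=D(y,m'(g_i))$. By (3), the letters $g_i$ in one cluster that violate the inequality contain no generic tuple. All violating letters together thus have mass at most $2\gamma^{1/q}/\eta=2\eta$.

For the second, fix $\xi_{4N}$ and all letters except $g_j$. Now $\Psi'_i=h_y(g_j^{-1}\xi_j)$ with $y=u\,m'(g_i)$. Apply (3) to the inverses of the letters in a cluster, with $m$ and $m'$ exchanged, and discard the nonnegative distance term. Since $\mu$ is symmetric, the violating letters again have mass at most $2\eta$.

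By (8), each inequality in (11) fails with probability at most $t^{-4N}\sqrt{2\eta}$. When both hold, adding them cancels the heights and gives
$$L_{ij}\le C_2\max(R(g_i),R(g_j)),\tag{12}$$
where $C_2$ does not depend on $N$.

*4. The middle of the word often has the larger scale.* Call a word of length $2N$ *descending* if the minimum of $R(\cdot)$ on its second half is at most the minimum on its first half. By reversibility, a stationary word is descending with probability at least $\frac12$.

Given $\xi_{2N}$, the words $(g_{2N+1},\dots,g_{4N})$ and $(g_{2N}^{-1},\dots,g_1^{-1})$ are independent and have the same law. By Jensen's inequality, both are descending with probability at least $\frac14$.

On this event, split the whole word into four blocks of length $N$. Let $i$ and $j$ minimize $R(g_l)$ in the first and last block. Then every letter $g$ in one of the two middle blocks satisfies
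$$R(g)\ge\max(R(g_i),R(g_j)).\tag{13}$$

*5. Such words are rare.* Choose $N$ so that $\sqrt N\,c_1>1800\,rp\,C_2$. Let $\mathcal W$ be the set of words without leftover letters that satisfy (12) and (13) for some $i\le N$, some $j>3N$ and some middle block.

Fix $i$, $j$, the block, and all letters outside that block. This fixes $R=\max(R(g_i),R(g_j))$. Let $E$ be the set of fillings of the block that satisfy (12) and (13).

Sample $N$ independent tuples $S_1,\dots,S_N$ from $\mu^p$. Applying Jensen's inequality once in each coordinate, as in the box theorem of Erdős (1964), gives
$$\Pr[S_1\times\dots\times S_N\subseteq E]\ge\mu^N(E)^{p^N}.$$
Suppose that this inclusion holds. Then all entries satisfy $R(g)\ge R$. Moreover, some $S_l$ has radius less than $c_1R$, since otherwise Lemma B.3 gives a filling with $L_{ij}>C_2R$. By (10) and $\gamma\le\eta$, the inclusion has probability at most $2N\eta$. Summing over $i$, $j$ and the two blocks,
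$$\mu^{4N}(\mathcal W)\le2N^2(2N\eta)^{1/p^N}.$$

On the event of step 4, either some letter is leftover, or an inequality in (11) fails, or the word lies in $\mathcal W$. By (8),
$$\frac14\le t^{-4N}\Big(\sqrt{4N\eta}+2N^2\sqrt{2\eta}+\sqrt{2N^2(2N\eta)^{1/p^N}}\Big).$$
Since $\eta=\gamma^{1/(2q)}$ and $N,p,q$ depend only on $r$, this gives $t\le C\gamma^c$. ∎

## C Proofs for robust completeness

*Proof of Theorem 4.1.* Let $\varphi$ have strength at least $s$, and let its domain $W$ have dimension $j$. Choosing points one at a time shows that $M_\varphi$ contains at least $(sn)^j$ frames spanning $W$. Their images are frames of $Y$ spanning $W'=\varphi W$. Each cloud has only $n^j$ tuples of length $j$. So for each $j$ there are at most $s^{-j}$ possible domains and at most $s^{-j}$ possible ranges.

Fix $W$ and $W'$. Let $S$ be the set of partial motions from $W$ onto $W'$ of strength at least $s$. It is finite, because a frame and its image determine $\varphi$. Choose $\varphi_0\in S$, and let $\mu$ be uniform on $S'=S\varphi_0^{-1}\subseteq G_{W'}$.

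The group $G_{W'}$ acts freely on the set of all frames spanning $W'$. Let $B_Y$ consist of the frames of $Y$ in this set, and let $B_X$ consist of the images under $\varphi_0$ of the frames of $X$ spanning $W$. Both sets have at most $n^j$ elements, and
$$\langle T_\mu1_{B_X},1_{B_Y}\rangle\ge(sn)^j.$$
By (N3), $\|\mu\|\ge s^j$. Theorem 3.1(a) gives a coset of a triangularizable group that contains a fraction at least $(s^j/C)^{1/c}$ of $S'$. After conjugating the group and intersecting it with $G_{W'}$, we may take the coset to be $H\psi_0$, with $H\le G_{W'}$ triangularizable and $\psi_0\in S'$.

Count the pairs $(\psi,b)\in(S'\cap H\psi_0)\times B_X$ with $\psi b\in B_Y$. Each $\psi$ belongs to at least $(sn)^j$ pairs. For fixed $b$, the frames $\psi b$ are distinct and lie in one $H$-orbit, so $b$ belongs to at most $w(Y)$ pairs. Therefore $|S'\cap H\psi_0|\le w(Y)s^{-j}$, and
$$|S|\le w(Y)\,s^{-j}(C/s^j)^{1/c}.$$
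Summing over $j$, $W$ and $W'$ completes the proof. ∎

*Proof of Theorem 4.2.* The lower bound follows by using one optimal motion for all fragments.

For the upper bound, write $o=\operatorname{ov}(X,Y)$. By Theorem 4.1 and a dyadic decomposition, there are an integer $k_0=k_0(d)$ and a constant $C_3=C_3(d)$ with
$$\sum_\varphi\sigma(\varphi)^{k_0}\le C_3\,w(Y).\tag{14}$$
For each $\varphi$, fix a hyperplane $U_\varphi$ attaining the minimum in the definition of strength. The *layer* of $\varphi$ is the set of points of $M_\varphi$ outside $U_\varphi$. It has $\sigma(\varphi)n$ points, and $|M_\varphi|\le on$. Let $M_0$ be the set of points of $X\cap Y$ at the origin, so that also $|M_0|\le on$.

Let $k>dk_0$, and suppose that $g\in G$ maps $x_1,\dots,x_k$ into $Y$. Set $\varphi_d=g$, and for $j=d,\dots,2$ let $\varphi_{j-1}$ be the restriction of $\varphi_j$ to $U_{\varphi_j}$. The layers of $\varphi_d,\dots,\varphi_1$, together with $M_0$, partition $M_g$.

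*Case 1: every layer contains fewer than $k_0$ entries of the tuple.* Then at least $k-dk_0$ entries lie in $M_0$. This has probability at most $k^{dk_0}o^{k-dk_0}$.

*Case 2: some layer contains at least $k_0$ entries.* Take the largest such $j$, and put $\varphi=\varphi_j$. At most $(d-1)k_0$ entries lie outside $M_\varphi$. So $k_0$ entries lie in the layer of $\varphi$, and another $k-dk_0$ lie in $M_\varphi$. For a fixed $\varphi$, this has probability at most $k^{dk_0}\sigma(\varphi)^{k_0}o^{k-dk_0}$.

Summing over $\varphi$ and using (14), we obtain
$$\operatorname{fit}_k(X,Y)\le(1+C_3w(Y))\,k^{dk_0}\,o^{k-dk_0}.$$
This gives the theorem for a sufficiently large $C$. ∎

*Proof of Corollary 4.3.* Let $f$ be the indicator that a tuple can be moved into $Y$ by an element of $G$. It is invariant, $E_f(Y)=1$, and
$$E_f(X)=\operatorname{fit}_k(X,Y)\le w(Y)\,k^C\exp(-\varepsilon(k-C)).$$
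Since $C\log k\le\varepsilon k/2+C\log(2C/\varepsilon)$, this is at most $\delta$ when $C'$ is large enough. ∎

*Proof of Proposition 4.4.* Index the vertices of a regular $\ell$-gon centered at the origin by $\mathbb F_\ell$. Let $X$ consist of the nonzero squares and $Y$ of the non-squares, with all charges equal. Then $n=(\ell-1)/2$. By Weil's bound for character sums, every set of $j$ indices has $2^{-j}\ell+O(j\sqrt\ell)$ translates contained in $X$, and the same holds for $Y$.

Any two vertices are linearly independent. So an orthogonal map that sends two vertices to vertices acts on the polygon as $z\mapsto\pm z+a$. This gives $w(Y)\le2\ell$. Since $-1$ is a square, the overlap of such a map is $|(X+a)\cap Y|$. This is zero for $a=0$, and $\ell/4+O(\sqrt\ell)$ otherwise. Hence $\operatorname{ov}(X,Y)\le\frac12+o(1)$.

An invariant function $f$ is constant on each of the $\ell^{k-1}$ translation classes of $k$-tuples of indices. For $k\le\frac13\log_2\ell$, it follows that
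$$|E_f(X)-E_f(Y)|\le\frac{\ell^{k-1}\cdot O(k\sqrt\ell)}{n^k}=O\big(k\,2^k\ell^{-1/2}\big)=o(1).\qquad\blacksquare$$
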